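# Feedback Input Design under Bounded Noise: Minimax Rates and Identification with Finite Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the usual theory of input design for stable linear systems, the squared identification error is inversely proportional to the input energy, and the design affects only the constant. We show that feedback can change this order when the noise is bounded. We consider stable, partially observed systems whose process and sensor noises have known smooth densities that stay positive at their bounds. Under an identifiability condition and a nondegeneracy condition, we determine the local minimax error of every Markov parameter at almost every plant of an analytic family. The result holds in probability and up to constants, jointly in the duration $N$, the input energy $\mathcal E$ and the amplitude limit. The lower bound covers all causal designs. It is attained by waiting until the noise nearly reveals part of the hidden state and then applying a pulse. We characterize the parameters that feedback identifies consistently with fixed total energy and fixed amplitude. In a two-state cascade with uniform noise, the best open-loop error for the actuator gain is $\mathcal E^{-1/2}$. Feedback attains $N^{-3/5}$ when $\mathcal E=N$ and the amplitude is free, and $\mathcal E^{-1}$ when the amplitude is at most one and $N=\mathcal E^5$.

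## I. Introduction

System identification builds a model from input and output data, and input design selects the excitation that produces those data. An experiment consumes time and energy, and it must respect amplitude limits. The basic question is how much accuracy these three resources can buy.

### A. Motivation

Mao, He and Zhao [1] studied this question for the Markov parameters of a state-space system with bounded process and sensor noise. They choose each input online, subject to safety limits. They report a maximum identification deviation of order $N^{-1}$, compared with $N^{-1/2}$ for white noise. Their bound measures the variation caused by the last batch of data, with earlier batches fixed. It therefore leaves a question open: *can an online design improve the order of the identification error itself?*

There is reason to expect a negative answer. A uniform noise sample has a sharp edge, which can be located quickly. With both process and sensor noise, however, every combination of outputs typically contains at least three noise samples, and their sum has finite Fisher information.

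Feedback can get around this. Consider
$$x(t+1)=ax(t)+bu(t)+v(t),\qquad y(t)=x(t)+w(t).$$
With zero input,
$$y(t)-ay(t-1)=w(t)+v(t-1)-aw(t-1).$$
Occasionally this quantity is close to its largest possible value. All three samples are then close to their bounds, so $x(t)$ is almost known. The next output contains only two uncertain samples, and a pulse applied at that moment is unusually informative. An open-loop input cannot select these moments.

### B. Contribution

Under Assumptions 1–3 below, and locally around almost every parameter, we obtain the following results.

- We give the minimax error of any linear combination of Markov parameter entries, up to constants, as a function of duration, energy and amplitude (Theorem 1). The improvement from feedback is polynomial, logarithmic or absent, according to an algebraic criterion.
- We construct an event-triggered design that attains this error when the noise dynamics are also unknown (Theorem 2). We prove a matching converse for all causal, nonlinear and randomized designs (Theorem 3).
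- We determine when fixed total energy suffices for consistency (Corollary 1). For the actuator gain of the first-order system above, it suffices with feedback and fails in open loop.

Section II reviews earlier work, and Section III formulates the problem. Section IV states the minimax law. Section V gives the design and its analysis. Section VI works out examples, and Section VII concludes.

## II. Related Work

*1) Input design with regular noise.* Classical open-loop, closed-loop and adaptive designs optimize the constant in an asymptotic covariance of order $1/N$ [2]–[4]. Finite-sample bounds for active learning with measured states appear in [5]–[7]. Pedram and Tanaka [8] show that, for a scalar Gaussian system with bounded quadratic cost, feedback cannot make the information gain grow superlinearly.

*2) Identification with bounded noise.* Set-membership estimators can attain the rate $1/N$, up to logarithms, in regression [9] and with exact state measurements [10]. Zeng, Yu and Ozay [11] prove the corresponding lower bound. These are the closest rate results. Their speed comes from a noise edge that is visible without any design, and Assumption 3 excludes that situation. Worst-case design under constraints is studied in [12], and design for nonregular regression in [13].

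*3) Ideas used here.* Finite combinations of outputs that eliminate the state are the parity relations of fault detection [14]. The rates for locating an edge from independent observations are classical [15]. Shepp [16] showed that independent, identically distributed noise with a positive density and finite Fisher information cannot be perfectly distinguished from a deterministic finite-energy translate. Spending energy only at rare favorable times is familiar from fading channels with feedback [17]. Our converse uses the standard two-point method [18].

We know of no earlier result in which feedback changes the order of the error for a stable linear system whose open-loop rate is the classical one.

## III. Preliminaries and Problem Formulation

### A. Basic Model and Problem Formulation

Consider
$$x(t+1)=Ax(t)+Bu(t)+Fv(t),\qquad y(t)=Cx(t)+w(t),\tag{1}$$
where $x(t)\in\mathbb R^m$ and the other signals have arbitrary finite dimensions. The plant has run with zero input at all negative times.

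Let $z$ denote the unit **delay**. Put $G_k=CA^{k-1}B$ and $H_k=CA^{k-1}F$, with transfer functions $G=\sum_{k\ge1}G_kz^k$ and $H=\sum_{k\ge1}H_kz^k$. Then
$$y=Gu+d,\qquad d=Hv+w.$$

A *design* chooses $u(t)$, for $0\le t<N$, as a measurable function of $y(0),\dots,y(t)$ and an independent random seed. It is *open loop* if it uses only the seed. It is *admissible* if, for every data record,
$$\sum_t|u(t)|^2\le\mathcal E,\qquad |u(t)|\le u_{\rm M}.$$
We consider all budgets with
$$1\le\mathcal E\le N,\qquad \Gamma:=Nu_{\rm M}^2/\mathcal E\in[1,\infty].\tag{2}$$
Thus $\Gamma$ is the permitted ratio of peak power to average power.

The matrices depend on an unknown parameter $\theta$. The target $\varphi(\theta)$ is a nonconstant linear combination of finitely many entries of the $G_k$. An estimator uses the seed and $y(0),\dots,y(N)$.

- **P1.** Find the smallest order of error for $\varphi$ over all admissible designs and all estimators.
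- **P2.** Construct a design and an estimator that attain it.

*Remark 1.* For a stable plant, $|y(t)|\le u_{\rm M}\sum_k\|G_k\|+\sup|d|$. An output safety limit above the undriven level can therefore be enforced through $u_{\rm M}$.

### B. Notations and Assumptions

A *sample* is one scalar entry of some $v(t)$ or $w(t)$, and $t$ is its time. We write $e=(e_i)$ for the family of all samples, so that $d=\mathbf He$ with $\mathbf H=[H\ \ \mathrm{Id}]$.

**Assumption 1.** The samples are independent. Each channel has a known, time-invariant density supported on $[-1,1]$. This density is positive and $C^2$ on the closed interval.

**Assumption 2.** The parameter is $\theta=(\vartheta,b)$, where $\vartheta$ ranges over a connected open set and $b$ over a Euclidean space. The matrices $A,C,F$ are real analytic in $\vartheta$, and $A$ is Schur stable. The matrix $B$ is affine in $b$, with coefficients analytic in $\vartheta$. At the nominal point $\theta_0$, the maps $\vartheta\mapsto(H_k)_k$ and $b\mapsto(G_k)_k$ have injective differentials.

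**Assumption 3.** At $\theta_0$, no row of $H$ is zero, and no row consists of a single monomial entry. No row is a constant multiple of a time shift of another row.

Assumption 1 includes uniform and truncated Gaussian noise. Assumption 2 includes the stable, observable version of the model in [1], where $F=\mathrm{Id}$ and $A,B,C$ are unknown. It also allows $\vartheta$ to be absent.

Consider all polynomials with integer coefficients in the entries of $A,B,C,F$, the target $\varphi$, the joint moments of $d$, and the first derivatives of these quantities. A point is *generic* if every such function that vanishes there vanishes identically. There are countably many of these analytic functions, so almost every point is generic.

The symbols $\lesssim$ and $\asymp$ hide constants independent of $N$, $\mathcal E$ and $u_{\rm M}$. We write $\mathcal N$ for a small product of closed balls around $\theta_0$, one in $\vartheta$ and one in $b$. We fix $\varrho<1$ strictly above the spectral radius of $A$ on $\mathcal N$.

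## IV. Parity Checks and the Minimax Identification Error

### A. Checks and Probes

For a finitely supported vector sequence $\lambda$, write
$$\lambda\cdot d=\sum_t\lambda(t)^\top d(t)=c\cdot e.$$
We call $c$ a *check* if it has finite support. The entries of $c$ at the $w$ samples are exactly $\lambda$, which we denote by $\lambda_c$. Assumption 3 says precisely that every nonzero check contains at least three samples.

A *past check* has $\lambda_c(t)=0$ for $t>0$. A sample is *visible* if some $d(t)$ with $t\le0$ depends on it. In particular, $w(t)$ for $t\ge1$ and $v(t)$ for $t\ge0$ are invisible.

**Lemma 1.**

(a) If a check vanishes at all samples of $m$ consecutive times, its parts before and after this gap are checks.

(b) For every finitely supported $\lambda$ and every $t_0$, some check agrees with the functional $\lambda\cdot d$ at all samples of time at least $t_0$.

(c) A finitely supported vector $\Delta$ is orthogonal to all checks if and only if $\mathbf H\Delta=0$.

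(d) Every finite set of visible samples lies in the support of a past check. Every sample of time at most $-m$ that occurs in a check is visible.

The proof is in Appendix A.

A *probe* consists of a check $c$, a past check $\mu$ called its *trigger*, and an input channel $j$. The trigger may be zero. The *type* of the probe is
$$(f,\tau)=\big(|\operatorname{supp}c\setminus\operatorname{supp}\mu|,\ |\operatorname{supp}\mu|\big).$$
When $\mu\cdot e$ is near its maximum, its $\tau$ samples are nearly known, and only $f$ samples of $c$ remain uncertain.

A unit pulse in channel $j$ at time zero shifts the check by
$$\langle c,G\rangle_j=\sum_{t\ge1}\lambda_c(t)^\top G_t^{\,j},$$
where $G_t^{\,j}$ is column $j$ of $G_t$. The *covector* of the probe is $\ell=\langle c,\mathrm dG\rangle_j$. Here the differential in $\theta$ acts on $G$ only. A nonzero covector requires $f\ge1$. By Assumption 3, $f\le2$ requires $\tau\ge3$.

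We order the *levels* as $3,4,5,\dots,\log,\mathrm{reg}$. Table I assigns to them an increasing family of covector spaces and a gain.

**Table I. Levels and gains**

| Level $\kappa$ | Space $V_\kappa$ | Gain $\Lambda_\kappa$ |
|---|---|---|
| $\tau=3,4,\dots$ | span of the covectors of probes with $f=1$ and trigger size at most $\tau$ | $\min\{N^{1/(\tau+1)},\Gamma^{1/\tau}\}$ |
| $\log$ | span of the covectors of probes with $f\le2$ | $1+\log\min\{N,\Gamma\}$ |
| $\mathrm{reg}$ | all covectors | $1$ |

**Lemma 2.** Let $\theta_0$ be generic.

(a) The dimension of each $V_\kappa$ is the same at all generic points. This remains true after adjoining $\mathrm d\varphi$, after restricting to the $b$ directions, or both.

(b) Each probe at $\theta_0$ extends analytically in $\vartheta$ to a neighborhood, with unchanged supports and signs.

(c) An analytic curve through $\theta_0$ is generic at all but countably many values of its parameter.

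The proof is in Appendix A.

### B. The Minimax Error

Evaluate the spaces at $\theta_0$. Let $\Lambda$ be the gain of the first level whose space contains $\mathrm d\varphi$. Define $\Lambda'$ in the same way after restricting all covectors to the $b$ directions. Set $\Lambda'=\infty$ if $\partial_b\varphi=0$. Put
$$\boxed{\ \rho^2=\frac1{\mathcal E\Lambda'}+\frac1{N+\mathcal E\Lambda}\ }\tag{3}$$

**Theorem 1.** Let Assumptions 1–3 hold, let $\theta_0$ be generic, and let $\mathcal N$ be sufficiently small.

(i) For every $\delta>0$ there are $K$ and $N_0$ with the following property. For all $N\ge N_0$ and all budgets (2), some admissible design and estimator satisfy
$$\sup_{\theta\in\mathcal N}\mathbb P_\theta\big(|\hat\varphi-\varphi(\theta)|>K\rho\big)\le\delta.$$

(ii) There is $k>0$ such that, for all budgets (2), every admissible design and estimator satisfy
$$\sup_{\theta\in\mathcal N}\mathbb P_\theta\big(|\hat\varphi-\varphi(\theta)|>k\rho\big)\ge\tfrac14.$$

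(iii) For open-loop designs, (i) and (ii) hold with $\rho=\mathcal E^{-1/2}$ if $\partial_b\varphi\ne0$, and with $\rho=N^{-1/2}$ otherwise.

The proof is completed in Section V-B. The term $N$ in (3) is the information about $\vartheta$ that the noise supplies without any input. For a finite Markov parameter matrix, the optimal order is the largest $\rho$ among its entries.

The next two corollaries have the hypotheses of Theorem 1.

**Corollary 1 (finite energy).** Fix $\mathcal E\ge1$ and $u_{\rm M}>0$, and let $N\to\infty$. Feedback can estimate $\varphi$ consistently, uniformly on $\mathcal N$, if and only if $\partial_b\varphi$ lies in the span of the covectors
$$\sum_{t\ge1}\lambda(t)^\top\partial_bG_t^{\,j},$$
where $j$ is any channel and $\lambda$ is any finitely supported sequence for which $\lambda\cdot d$ contains at most two invisible samples. An open-loop design can do so if and only if $\partial_b\varphi=0$.

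*Proof.* By Lemma 1(b) with $t_0=-m$, and Lemma 1(d), each such $\lambda$ gives a probe with $f\le2$ and the same covector. Conversely, a trigger contains only visible samples. The stated span is therefore the restriction of $V_{\log}$ to the $b$ directions. Since $\Gamma\to\infty$, every gain except $\Lambda_{\rm reg}$ diverges. Apply Theorem 1, letting $\delta$ decrease slowly with $N$. ∎

**Corollary 2 (limits of feedback).** If $\Gamma$ is bounded, feedback improves only the constant. If $F=\mathrm{Id}$, then $V_\tau=0$ for every integer $\tau$, so the improvement is at most logarithmic. If, in addition, there is one output and $C$ has at least two nonzero entries, feedback improves only the constant for all budgets.

*Proof.* The first claim follows from Table I. For the others, take a probe with nonzero covector, and let $t\ge1$ be the last time with $\lambda_c(t)\ne0$. Its check contains
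$$\lambda_c(t)^\top w(t)+\lambda_c(t)^\top Cv(t-1).$$
These samples are invisible. There are at least two of them because $C$ has no zero row, and at least three in the last case. ∎

In particular, take a fixed amplitude limit and energy of order $N$, which is the regime of [1]. Under our assumptions, no design then improves the error order $N^{-1/2}$. An improvement requires the freedom to concentrate the energy in rare pulses.

## V. Input Design for Minimizing the Identification Error

### A. Input Design Algorithm

The experiment has two initialization stages, followed by one stage for each of finitely many probes. Time and energy are divided equally among the stages. Let $\mathcal E_1\asymp\mathcal E$ be the energy of one stage.

Below, $O_P$ bounds are uniform over $\mathcal N$ and the budgets, for large $N$. Design constants may depend on the required confidence.

*1) Initialization.* The first stage uses zero input. The second uses independent random signs, scaled so that $|u(t)|^2=\mathcal E_1/N$.

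**Lemma 3.** These two stages give an estimate $\hat\theta\in\mathcal N$ with
$$|\hat\vartheta-\vartheta|=O_P(N^{-1/2}),\qquad |\hat b-b|=O_P(\mathcal E^{-1/2}).$$

The proof is in Appendix B.

*2) Residuals.* Fix a probe with $f\in\{1,2\}$. Add a large multiple of $\mu$ to $c$, so that $c$ has the signs of $\mu$ on $\operatorname{supp}\mu$. This changes neither the type nor the covector. Let $\hat c$ and $\hat\mu$ be the continuations to $\hat\vartheta$. The stage estimates
$$D=\langle\hat c,G_\theta-G_{\hat\theta}\rangle_j .$$

Divide the stage into blocks of fixed length. Block $k$ contains a time $t_k$ and the support of $c$ shifted by $t_k$. With $\hat d=y-G_{\hat\theta}u$, define
$$\hat X_k=\|\hat c\|_1-\sum_t\lambda_{\hat c}(t)^\top\hat d(t_k+t),\qquad
\hat Y_k=\|\hat\mu\|_1-\sum_t\lambda_{\hat\mu}(t)^\top\hat d(t_k+t).$$
The value $\hat Y_k$ is available when $u(t_k)$ is chosen.

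*3) Pulses.* For large constants $K_1,K_2$, put
$$\eta=\max\{K_1N^{-1/(f+\tau)},\Gamma^{-1/\tau}\},\qquad M=N\eta^\tau,$$
$$\bar u^2=\frac{\mathcal E_1}{\lceil K_2M\rceil},\qquad
J=\Big\lceil\frac{2\log\eta}{\log\varrho}\Big\rceil,\qquad
\psi(x)=\frac1{\max\{x+3\eta,\eta\}}.$$

> **Algorithm 1: One probe stage**
>
> 1. If $\eta$ exceeds a small constant $\eta_0$, apply no input and return $\hat D=0$.
> 2. Leave the first $J$ blocks idle.
> 3. In each later block, *fire* if $\hat Y_k\le2\eta$, none of the preceding $J$ blocks fired, and fewer than $\lceil K_2M\rceil$ blocks have fired.
> 4. To fire, apply $\bar u\xi_k$ to channel $j$ at time $t_k$, where $\xi_k$ is an independent random sign. All other inputs are zero.
> 5. Find a zero $\hat x$ of the nonincreasing function
> $$S(x)=\sum_{k\text{ fired}}\xi_k\psi(\hat X_k+\xi_kx).$$
> Return $\hat D=\hat x/\bar u$, or $\hat D=0$ if there is no zero.

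The cap on the number of pulses enforces the energy budget. Also $\bar u^2\le\mathcal E\Gamma/N=u_{\rm M}^2$, so the design is admissible.

### B. Performance Analysis

The hypotheses of Theorem 1 remain in force.

**Theorem 2.** Algorithm 1 satisfies
$$\hat D-D=O_P\big((\mathcal E\Lambda_\kappa)^{-1/2}\big),$$
where $\kappa=\tau$ if $f=1$, and $\kappa=\log$ if $f=2$.

The proof is in Appendix C.

**Theorem 3.** Let $\theta(s)$ be an analytic curve with $\theta(0)=\theta_0$ and $\mathrm d\varphi(\dot\theta)=1$. Fix a level $\kappa$. Suppose that, at every generic point of the curve, the spaces of all earlier levels annihilate $\dot\theta$. Then there is $c_0>0$ with the following property. Let $\varepsilon>0$ satisfy:

- $\theta(\varepsilon)$ is generic and $\varepsilon^2\mathcal E\Lambda_\kappa\le c_0$;
- either $\vartheta$ is constant on the curve, or $\varepsilon^2N\le c_0$.

Then, for every admissible design, the data laws at $\theta(0)$ and $\theta(\varepsilon)$ are at total variation distance at most $1/2$.

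For open-loop designs, the same holds with $\Lambda_\kappa$ replaced by $1$ and without the annihilation hypothesis.

The proof is in Appendices D and E.

*Proof of Theorem 1.* For (i), suppose that $\mathrm d\varphi\in V_\kappa$ with $\kappa\ne\mathrm{reg}$. Choose probes whose covectors $\ell_i$ form a basis of $V_\kappa$. By Lemma 2, $\mathrm d\varphi=\sum_i\alpha_i\ell_i$ at nearby generic points. By continuity this holds throughout $\mathcal N$, with bounded coefficients. Set
$$\hat\varphi=\varphi(\hat\theta)+\sum_i\alpha_i(\hat\theta)\hat D_i.$$
Each probe used has gain $\gtrsim\Lambda_\kappa$. The function
$$\theta\longmapsto\varphi(\theta)-\sum_i\alpha_i(\hat\theta)\langle\hat c_i,G_\theta\rangle_{j_i}\tag{4}$$
is affine in $b$ and has zero gradient at $\hat\theta$. Its increment from $\hat\theta$ to $\theta$ is therefore
$$O(|\vartheta-\hat\vartheta|\,|\theta-\hat\theta|)=O_P((N\mathcal E)^{-1/2}).$$
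Since $\Lambda\le N$, Theorem 2 gives squared error $O_P(1/(\mathcal E\Lambda))$.

Alternatively, choose the probes and coefficients to match only the $b$ derivatives. The increment of (4) is then $O(|\vartheta-\hat\vartheta|)$, and the squared error is $O_P(1/N+1/(\mathcal E\Lambda'))$. At level reg, and when $\partial_b\varphi=0$, the estimate $\varphi(\hat\theta)$ already gives the corresponding bound. Use the first construction if $\mathcal E\Lambda\ge N$, and the second otherwise. This proves (i).

For (ii), let $\kappa$ be the level defining $\Lambda$. The earlier spaces form an increasing family in finite dimension, so their union is one of them, or is zero if $\kappa=3$. Choose probes whose covectors $\ell_i$ form a basis of this union. The $\ell_i$ and $\mathrm d\varphi$ are independent. Hence there is a local analytic vector field on which every $\ell_i$ is zero and $\mathrm d\varphi$ is one. By Lemma 2, its integral curve satisfies Theorem 3, and we may take $\varepsilon^2\asymp1/(N+\mathcal E\Lambda)$.

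If $\Lambda'<\infty$, make the same choice within the $b$ directions. It gives a straight line, along which $\vartheta$, the checks and $\dot G$ are constant. We may then take $\varepsilon^2\asymp1/(\mathcal E\Lambda')$.

In both cases the two targets differ by $\varepsilon$, and the data laws are at distance at most $1/2$. At one of the two points, any estimator therefore errs by at least $\varepsilon/2$ with probability at least $1/4$. Taking the larger $\varepsilon$ proves (ii).

Part (iii) follows in the same way from Lemma 3 and the open-loop statement of Theorem 3. ∎

## VI. Examples

In both examples the noise is uniform, all coefficients are unknown and generic, and the poles are stable. The target is the actuator gain $b$, which is an entry of the first Markov parameter.

*1) First-order system.* Let
$$x(t+1)=ax(t)+bu(t)+gv(t),\qquad y=x+w.$$
The check $d(1)-ad(0)$ has covector $\mathrm db$ and two invisible samples. The argument of Corollary 2 gives $V_\tau=0$ for every $\tau$. Hence
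$$\rho^2\asymp\frac1{\mathcal E(1+\log\min\{N,\Gamma\})}.$$
With unit energy and unit amplitude, feedback attains $(\log N)^{-1/2}$. No open-loop design is consistent.

*2) Two-state cascade.* Let
$$x_1(t+1)=a_1x_1(t)+g_1v(t),$$
$$x_2(t+1)=a_2x_2(t)+g_2x_1(t)+bu(t),\qquad y=x+w.$$
Two families of checks are
$$R_1=(1-a_1z)d_1=(1-a_1z)w_1+g_1zv,$$
$$R_2=(1-a_2z)d_2-g_2zd_1=(1-a_2z)w_2-g_2zw_1.$$
Take $c=R_2(1)$ and $\mu=g_2R_1(0)-a_1R_2(0)$. The trigger contains $w_1(0),v(-1),w_2(0),w_2(-1)$. The only other sample of $c$ is $w_2(1)$. Thus $\mathrm db\in V_4$.

We claim that $V_3=0$. Cancelling the pole at $z=1/a_2$, and then the pole at $z=1/a_1$, shows that every check is $\pi_1(z)R_1+\pi_2(z)R_2$ for Laurent polynomials $\pi_1,\pi_2$. Suppose that such a check has three samples.

If both polynomials are nonzero, the $v$ and $w_2$ parts already contain at least three samples. So $\pi_1$ is a monomial and the $w_1$ part vanishes. But then the $w_2$ part is a monomial times $(1-a_1z)(1-a_2z)$, which has three terms, a contradiction. If just one polynomial is nonzero, it must be a monomial.

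The three-sample checks are therefore multiples of shifts of $R_1$ and $R_2$. Two distinct supports among them share at most one sample. A probe of type $(1,3)$ would place two independent checks on four samples. Every three of those samples would then support a check, which is impossible.

It follows that
$$\rho\asymp\big(\mathcal E\min\{N^{1/5},\Gamma^{1/4}\}\big)^{-1/2}.$$

**Table II. Optimal error for the cascade**

| Budget | Open loop | Feedback |
|---|---|---|
| $\mathcal E=N$, $u_{\rm M}=1$ | $N^{-1/2}$ | $N^{-1/2}$ |
| $\mathcal E=N$, $u_{\rm M}=\infty$ | $N^{-1/2}$ | $N^{-3/5}$ |
| $N=\mathcal E^5$, $u_{\rm M}=1$ | $\mathcal E^{-1/2}$ | $\mathcal E^{-1}$ |
| $\mathcal E=1$, $u_{\rm M}=1$ | not consistent | $N^{-1/10}$ |

The third row is a separation of the kind sought in [1]. It holds under a fixed amplitude limit, with the error measured against energy instead of duration.

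## VII. Conclusion

For the stable bounded-noise systems considered here, feedback can change the order of the identification error, and it can give consistency with finite energy. Formula (3) determines the improvement for every Markov parameter. The results are local and generic, and they hold up to constants at fixed confidence. They rely on sharp noise bounds and on experiments long enough for rare triggers to occur.

Open directions are i) unstable plants with output constraints, ii) unknown noise laws, and iii) sharp constants.

## Appendix

### A. Proofs of Lemmas 1 and 2

*Lemma 1.* (a) Let the gap be $t_0,\dots,t_0+m-1$, and let $\lambda^+$ be the part of $\lambda_c$ after it. For $t<t_0+m$, the coefficient of $v(t)$ in $\lambda^+\cdot d$ is $h^\top A^{t_0+m-1-t}F$ for a fixed vector $h$. In the gap, this equals the coefficient in $c$, which is zero. By Cayley–Hamilton it vanishes at all earlier times. Thus $\lambda^+\cdot d$ is the later part of $c$. Subtraction gives the earlier part.

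(b) Let $\chi(z)=\det(\mathrm{Id}-zA)$. Then $\chi\mathbf H$ is polynomial and $\chi(0)=1$. For any $k$, there is a polynomial multiple $\pi$ of $\chi$ with $\pi=1+O(z^k)$. Use $\lambda\cdot(\pi d)$ with $k$ large.

(c) Every entry of $\chi d$ is a check. Orthogonality therefore gives $\chi\mathbf H\Delta=0$. Since $\mathbf H\Delta$ vanishes in the remote past and $\chi(0)=1$, it is zero. The converse is immediate.

(d) By (b), each visible sample occurs in a past check. A suitable linear combination of finitely many past checks has the union of their supports as its support. Finally, if a column of $H$ is nonzero, one of its first $m$ coefficients is nonzero. This gives the second claim. ∎

*Lemma 2.* Consider a matrix whose entries are among the polynomials defining genericity. Its minors show that it has the same maximal rank at all generic points, and constant rank near each of them.

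For a finite set $U$, the checks supported in $U$ form the kernel $\mathcal C(U)$ of such a matrix. A set $T$ is the support of a past check exactly when it has no $w$ sample of positive time and $\mathcal C(T\setminus\{i\})\ne\mathcal C(T)$ for every $i\in T$. These are rank conditions. The dimension of the covector image of finitely many spaces $\mathcal C(U)$ is also determined by ranks. This proves (a).

A kernel of constant rank has a local analytic basis, which gives (b). Each defining function that is nonzero at $\theta_0$ has isolated zeros on an analytic curve through $\theta_0$, which gives (c). ∎

### B. Proof of Lemma 3

We first show that the moments of $d$ have a Jacobian of full column rank in $\vartheta$. Otherwise, by genericity and the constant rank theorem, all moments are constant along a regular curve $\vartheta(s)$ through $\vartheta_0$. Since $d$ is bounded, its law is constant along the curve.

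Write one component of $d(0)$ as $\sum_ih_i(s)e_i$. Its moment generating function is the entire function $\prod_iM_i(h_i(s)x)$, where $M_i$ is that of $e_i$. Its zero set is discrete and independent of $s$.

Each $M_i$ has a complex zero $x_i\ne0$. Indeed, an entire function of exponential type without zeros is the exponential of an affine function, and this would make $e_i$ constant. Whenever $h_i(s)\ne0$, the point $x_i/h_i(s)$ lies in the fixed zero set. So the continuous function $h_i$ takes countably many values and is constant. Thus $H$ is constant on the curve, contradicting Assumption 2.

Finitely many moments therefore give local coordinates for $\vartheta$. Their empirical versions have variance $O(1/N)$, because $d$ is a stable filter of bounded independent samples. Minimum-distance fitting over the $\vartheta$ ball gives $\hat\vartheta$.

In the second stage, input–output correlations estimate any fixed list of $G_k$ with error $O_P(N^{-1/2}+\mathcal E^{-1/2})$. Choose the list so that its affine dependence on $b$ is injective. Least squares at $\hat\vartheta$, followed by projection onto the $b$ ball, gives $\hat b$. ∎

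### C. Proof of Theorem 2

Condition on all randomness before this stage. By Lemma 3, we may assume that
$$|\hat\vartheta-\vartheta|\le K_0N^{-1/2},\qquad|\hat\theta-\theta|\le K_0\mathcal E^{-1/2}.$$
If $\eta>\eta_0$ and $N$ is large, then $\Gamma$ is bounded, and so is the gain. Since $|D|\lesssim K_0\mathcal E^{-1/2}$, the answer $\hat D=0$ suffices. Assume from now on that $\eta\le\eta_0$.

*Step 1: Ideal residuals.* Use the checks at the true $\vartheta$, shifted to block $k$, to define
$$X_k=\|c\|_1-c\cdot e,\qquad Y_k=\|\mu\|_1-\mu\cdot e.$$
These nonnegative pairs are independent and identically distributed over blocks.

Replacing the true checks by the estimated ones causes an error $O(K_0N^{-1/2})$. Every input has size at most $\sqrt{\mathcal E}$. So inputs that precede $J$ idle blocks cause an error $O(K_0\varrho^J)=O(K_0\eta^2)$. Also $\eta\ge N^{-1/4}$.

Hence, for small $\eta_0$ and large $N$, a block preceded by $J$ idle blocks has $|\hat Y_k-Y_k|\le\eta$. If it fires, then
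$$\hat X_k=X_k'-\xi_k\bar uD,\qquad|X_k'-X_k|\le\eta.\tag{5}$$
Given the noise, both $X'_k$ and the decision to fire depend only on earlier signs.

*Step 2: Information in the fired blocks.* For small $x$, we have $\mathbb P(Y_k\le x)\asymp x^\tau$. The signs of $c$ and $\mu$ agree on the trigger, so the trigger samples contribute $O(Y_k)$ to $X_k$. The remaining contribution is independent of them, and is at most $x$ with probability $\asymp x^f$.

Put $Z_k=(X_k+\eta)^{-2}$. Let $I=1/\eta$ if $f=1$, and $I=\log(1/\eta)$ if $f=2$. Then
$$\mathbb E[Z_k;Y_k\le\eta]\asymp\mathbb E[Z_k;Y_k\le3\eta]\asymp\eta^\tau I,\qquad MI\eta^2\ge K_1.\tag{6}$$

The sum of $Z_k$ over blocks with $Y_k\le\eta$ has mean $\asymp MI$. Since $Z_k\le\eta^{-2}$, its variance divided by its squared mean is $O(1/K_1)$.

Such a block fails to fire only if the cap has been reached, or if one of the preceding $J$ blocks has $Y\le3\eta$. The cap is reached with probability $O(1/K_2)$. The second possibility removes an expected amount $O(J\eta^\tau MI)$ from the sum, and $J\eta^\tau\to0$ as $\eta\to0$. Thus, with probability as close to one as required,
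$$\sum_{k\text{ fired}}Z_k\gtrsim MI.\tag{7}$$

*Step 3: Location of the zero.* For $|h|\le\eta$, put $\psi_k^\pm=\psi(X_k'\pm h)$. By (5), $\psi_k^\pm=(X_k'\pm h+3\eta)^{-1}\asymp Z_k^{1/2}$, and
$$S(\bar uD+h)=\sum_{k\text{ fired}}\xi_k\frac{\psi_k^++\psi_k^-}{2}-h\sum_{k\text{ fired}}\psi_k^+\psi_k^-.$$
Given the noise, the first sum is a martingale in the signs. Its second moment is $O(MI)$ by (6).

Take $h=\pm K_3(MI)^{-1/2}$, with $K_3$ large. By (6), the choice $K_1\ge K_3^2$ ensures $|h|\le\eta$. By (7) and Chebyshev's inequality,
$$S(\bar uD-|h|)>0>S(\bar uD+|h|)$$
with the required probability. Since $S$ is continuous and monotone,
$$|\hat D-D|\le|h|/\bar u\lesssim(\mathcal EI)^{-1/2}.$$
Finally, $I\gtrsim\Lambda_\kappa$ for large $N$. ∎

### D. Local Estimates for Theorem 3

A dot denotes differentiation along the curve. Write
$$\dot G=P(z)/\chi(z)^2,\qquad\dot H=Q(z)/\chi(z)^2.$$
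Here $P$ and $Q$ have degree at most $2m$ and no constant term. Let $P^j$ be the sample vector whose $w(t)$ entries are column $j$ of the coefficient $P_t$, and whose $v$ entries are zero. Define $Q^j$ likewise.

For any check $c$,
$$c\cdot P^j=\sum_{k\ge0}(\chi^2)_k\sum_{t\ge1}\lambda_c(t+k)^\top\dot G_t^{\,j}.$$
Moving a probe earlier in time preserves its type. Hence, at generic points of the curve,
$$c\cdot P^j=0\quad\text{for every probe belonging to a level before }\kappa.\tag{8}$$

Put $\tau=\kappa$ for an integer level. Put $\tau=2$ for the other levels and in the open-loop case. Let $L=2m+m(\tau+1)$, and let $W$ be the set of samples with times in $[-L,L]$. Any set of at most $\tau$ samples leaves a gap of $m$ times in each of $[-L,-1]$ and $[2m+1,L]$.

Let $\mathcal D$ consist of the sets $U\subset W$ with the following property: at some generic point of the curve, a check $c$ satisfies
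$$\operatorname{supp}c\cap W\subset U,\qquad c\cdot P^j\ne0\ \text{ for some }j.$$
Define $\mathcal D^\circ$ in the same way using $Q^j$. Both families are closed under taking supersets in $W$.

Let $\Pi$ be the matrix giving the dependence of $d(-L),\dots,d(0)$ on $e_W$. Let $T(U)$ be the set of $i\in U$ whose column is not in the span of the columns outside $U$. Equivalently, $T(U)$ is the largest support of a row-space vector supported in $U$. It is the same at all generic points.

Only finitely many matrices are inverted below. We shorten the curve so that they all have constant rank. All constants are then uniform along it.

**Lemma 4.**

(a) Every $U\in\mathcal D\cup\mathcal D^\circ$ has $|U|\ge3$.

(b) For an integer level $\kappa=\tau$, every $U\in\mathcal D$ has $|U\setminus T(U)|\ge1$. Equality implies $|T(U)|\ge\tau$.

(c) Every $U\in\mathcal D$ has at least two invisible samples if $\kappa=\log$, and at least three if $\kappa=\mathrm{reg}$.

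*Proof.* Let $c$ be a check that places $U$ in the family.

(a) If $|U|\le2$, cut $c$ at the two gaps using Lemma 1(a). The middle part is a nonzero check supported in $U$. This contradicts Assumption 3, which holds at all generic points because it is a rank condition.

(b) The set $U$ contains a $w$ sample of positive time, and this sample is not in $T(U)$. Suppose that it is the only element of $U\setminus T(U)$ and that $|T(U)|<\tau$. By Lemma 1(b), $T(U)=\operatorname{supp}\mu\cap W$ for a past check $\mu$. Since $|U|\le\tau$, we can cut both $c$ and $\mu$ at the two gaps. The middle parts form a probe with $f=1$, trigger size below $\tau$, and $c\cdot P^j\ne0$. This contradicts (8).

(c) If $U$ has at most two invisible samples, there is a gap on the right. Keep the part of $c$ before that gap. Its samples outside $W$ are visible by Lemma 1(d), and a trigger covers all its visible samples. The resulting probe has $f$ at most the number of invisible samples in $U$. Apply (8). ∎

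Let $\sigma_i=1-|e_i|$ be the distance of sample $i$ from its bound. Define
$$\beta=\min_{U\in\mathcal D}\max_{i\in U}\sigma_i.$$
Define $\beta^\circ$ using $\mathcal D^\circ$, with value $1$ if that family is empty. Lemma 4(a) gives
$$\mathbb P(\beta\le x)+\mathbb P(\beta^\circ\le x)\lesssim x^3.\tag{9}$$

A *dyadic box* $R$ fixes the sign of each $e_i$, $i\in W$, and requires $2^{-k_i-1}<\sigma_i\le2^{-k_i}$ for integers $k_i\ge0$. For such a box, put
$$U_l=\{i:k_i\ge l\},\qquad\gamma=\sum_{l\ge1}|T(U_l)|.$$
The next lemma limits how strongly a function of past outputs can concentrate on one box.

**Lemma 5.** At a generic point, every measurable $g\ge0$ satisfies
$$\mathbb E[g(\Pi e_W)\mid R]\lesssim2^\gamma\,\mathbb Eg(\Pi e_W).$$

*Proof.* The densities are bounded above and below, so we may use Lebesgue measure. Select a column basis $\mathcal B$ of $\Pi$ greedily, in order of increasing $k_i$.

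For $i\notin\mathcal B$, expanding column $i$ in this basis gives a vector $\nu^i\in\ker\Pi$ with bounded entries. Normalize its $i$th entry to be minus the sign of $e_i$ on $R$. Let $k'_i$ be the largest $k_j$ among the basis columns used, or zero if none is used. Put $k'_j=k_j$ for $j\in\mathcal B$.

The columns outside $U_l$ are spanned by basis columns with $k_j<l$. Thus $k'_i\ge l$ implies $i\in T(U_l)$, and so $\sum_ik'_i\le\gamma$.

Translate $R$ by $\sum_{i\notin\mathcal B}h_i\nu^i$, where $0\le h_i\le\delta_12^{-k'_i}$ and $\delta_1$ is a small constant. Nonbasis coordinates move inward. A basis coordinate $j$ moves by $O(\delta_12^{-k_j})$. The translate therefore stays in the cube, and the integral of $g\circ\Pi$ over it is unchanged.

A given point lies in the translate for a set of $h$ of volume at most $\prod_{i\notin\mathcal B}2^{-k_i}$. Averaging over $h$ gives
$$\int_Rg\circ\Pi\lesssim\prod_{i\notin\mathcal B}2^{k'_i-k_i}\int_{[-1,1]^W}g\circ\Pi.$$
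Divide by $\operatorname{vol}R\asymp2^{-\sum_ik_i}$. ∎

**Lemma 6.** Work at a generic point. Let $r\ge0$ be a function of the seed and $(d(t))_{t\le0}$, with $r^2\le\Gamma$. If $0<c_0<1$ and $\bar\varepsilon^2\le c_0/(N\Lambda_\kappa)$, then
$$\mathcal J:=\mathbb E\min\{1,\bar\varepsilon^2r^2/\beta^2\}\lesssim\sqrt{c_0}\,\frac{1+\mathbb Er^2}{N}.$$
If $r$ depends only on the seed, the same holds with $\Lambda_\kappa$ replaced by $1$.

*Proof.* The last claim follows from (9). In general, $r$ depends only on the seed and the visible samples.

*Level reg.* Conditionally on those variables, $\mathbb P(\beta\le x)\lesssim x^3$ by Lemma 4(c). Hence $\mathcal J\lesssim\bar\varepsilon^2\mathbb Er^2$.

*Level log.* The conditional bound is now $\mathbb P(\beta\le x)\lesssim x^2$. It gives
$$\mathcal J\lesssim(1+\mathbb Er^2)\,\bar\varepsilon^2\big(1+\log(1/\bar\varepsilon)\big),$$
which suffices when $\Gamma\ge N$. When $\Gamma<N$, split at $\beta=1/\Gamma$ and use (9):
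$$\mathbb E[r^2/\beta^2]\lesssim\Gamma\,\mathbb E[\beta^{-2};\beta\le1/\Gamma]+(1+\log\Gamma)\mathbb Er^2\lesssim\Lambda_{\log}(1+\mathbb Er^2).$$

*Integer level $\tau$.* For a dyadic box, let $k$ be the number of $l\ge1$ with $U_l\in\mathcal D$. Then $\beta>2^{-k-1}$ on the box, and its probability is $O(2^{-\sum_l|U_l|})$. Apply Lemma 5 with the seed and the samples outside $W$ fixed, and then average over them. Jensen's inequality yields
$$\mathcal J\lesssim(1+\mathbb Er^2)\sum_{(k_i)}2^{-\sum_l|U_l|}\min\{1,\ \bar\varepsilon^24^k\Gamma,\ \bar\varepsilon^24^k2^\gamma\}.\tag{10}$$

For $0<\alpha<1$, put $\Psi_\alpha(x)=x^{-\alpha}\min\{1,x\}$. This function is at most one. Its sum along any geometric progression of ratio at least two is bounded by a constant depending only on $\alpha$.

Let $\alpha=1-1/\tau$ and $\omega=(\tau+1)/(\tau+2)$. Each summand of (10) is at most
$$\bar\varepsilon^2\Gamma^{1/\tau}\,\Psi_\alpha(2^\gamma/\Gamma)\prod_l2^{-\Xi_1(U_l)}$$
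when $\Gamma<\infty$. It is always at most
$$\bar\varepsilon^{2\omega}\,\Psi_\omega(\bar\varepsilon^24^k2^\gamma)\prod_l2^{-\Xi_2(U_l)}.$$
Here
$$\Xi_1(U)=|U\setminus T(U)|+\frac{|T(U)|}{\tau}-2\cdot\mathbf 1_{U\in\mathcal D},$$
$$\Xi_2(U)=|U\setminus T(U)|+\frac{|T(U)|}{\tau+2}-2\omega\,\mathbf 1_{U\in\mathcal D}.$$

Call $U\in\mathcal D$ *critical* if $|U|=\tau+1$ and $|T(U)|=\tau$. By Lemma 4(a,b), both exponents vanish on critical sets and are strictly positive on every other nonempty set.

The vector $(k_i)$ is determined by its chain of distinct nonempty sets $U_l$ and their multiplicities. There are finitely many chains. Each contains at most one critical set, because critical sets have equal size.

Sum first over the multiplicity of that set, if there is one. The argument of $\Psi$ runs through a geometric progression, so this sum is bounded. All other multiplicities give convergent geometric series. Consequently,
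$$\mathcal J\lesssim(1+\mathbb Er^2)\min\{\bar\varepsilon^2\Gamma^{1/\tau},\bar\varepsilon^{2\omega}\}.$$
By the definition of $\Lambda_\tau$, the minimum is at most $\sqrt{c_0}/N$. ∎

### E. Proof of Theorem 3

We reveal auxiliary labels that make the noise density smooth, and then bound the Fisher information along the curve. The original design has no access to the labels.

*Step 1: Labels.* Let $\zeta_i$ be independent of each other, the noise and the seed, with density proportional to $(1-\zeta^2)^4$ on $[-1,1]$. For samples of nonnegative time, put
$$\mathsf l_i=\operatorname{artanh}e_i+\zeta_i,\qquad\hat\sigma_i=\exp(-2|\mathsf l_i|).$$
Then $\hat\sigma_i\le1$ and $\hat\sigma_i\asymp\sigma_i$.

Given the labels, the samples are independent. Their densities $p_i$ are $C^2$, have compact support in $(-1,1)$, and vanish to fourth order at the ends of that support. Put $\Phi_i=-\log p_i$. Direct differentiation gives
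$$|\Phi_i''(e_i)|\lesssim\hat\sigma_i^{-2}\Omega_i,\qquad\Omega_i=(1-\zeta_i^2)^{-2},\qquad\mathbb E\Omega_i<\infty.\tag{11}$$

For $t\ge L$, let $\beta_t$ and $\beta_t^\circ$ be the shifts of $\beta$ and $\beta^\circ$ to time $t$. For $t<L$, set both equal to $\sigma_*$, the smallest $\sigma_i$ with time in $[0,L+2m]$. A hat denotes the same quantity computed from the $\hat\sigma_i$.

*Step 2: Stopping the design.* Set $u(t)=0$ outside $0\le t<N$, and define
$$r_t=(1-\varrho)\sum_{k\ge0}\varrho^k|u(t-k)|,\qquad Z_t=\min\{1,\varepsilon^2r_t^2/\beta_t^2\}.$$
Then $r_t\le u_{\rm M}$ and $\sum_tr_t^2\le\mathcal E$.

For $t\ge L$, apply Lemma 6 with $r=r_t\sqrt{N/\mathcal E}$ and $\bar\varepsilon=\varepsilon\sqrt{\mathcal E/N}$. For $t<L$, use $\varepsilon^2r_t^2\le c_0$ and $\mathbb P(\sigma_*\le x)\lesssim x$. At every generic point of the curve, this gives
$$\sum_{t=0}^N\mathbb EZ_t\lesssim\sqrt{c_0}.\tag{12}$$

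Given the labels, stop the design at the first $t$ for which its proposed input would give
$$\varepsilon\varrho^{t'-t}r_t>\hat\beta_{t'}\quad\text{for some }t'\in[t,N].$$
Replace that input and all later inputs by zero. For fixed labels, this rule is causal and does not depend on $s$.

Run the two designs with the same noise. The stopped design has an envelope $r'_t\le\min\{r_t,\hat\beta_t/\varepsilon\}$, so
$$\varepsilon^2(r_t')^2/\hat\beta_t^2\lesssim Z_t.\tag{13}$$
Stopping implies that $\varepsilon r_{t'}>\hat\beta_{t'}$ at some time in the original run. By (12), it has probability $O(\sqrt{c_0})$.

*Step 3: Moving the perturbation away from the noise bounds.* Fix a generic point and the labels. Consider the window centered at a time $t\ge L$, and shift it to zero. The set $U=\{i\in W:\hat\sigma_i<\hat\beta_t\}$ is not in $\mathcal D$.

Let $\mathcal R$ be the space of restrictions of checks to $W$. Then
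$$P^j\in(\mathcal R\cap\mathbb R^U)^\perp=\mathcal R^\perp+\mathbb R^{W\setminus U}.$$
By Lemma 1(c), the finite linear system $\chi\mathbf H(\Delta-P^j)=0$ has a solution supported in $W\setminus U$. Its coefficient matrix has constant rank along the curve, so the solution of minimum norm is uniformly bounded.

Shift this solution back to time $t$, and call it $\Delta^{t,j}$. Construct $\Delta^{\circ,t,j}$ from $Q^j$ in the same way. For $-2m\le t<L$, use the shifts of $P^j$ and $Q^j$ themselves. Finally, discard all entries with times outside $[0,N]$. This does not affect the outputs on $[0,N]$. We obtain
$$|\Delta_i^{t,j}|\lesssim\hat\sigma_i/\hat\beta_t,\qquad|\Delta_i^{\circ,t,j}|\lesssim\hat\sigma_i/\hat\beta_t^\circ,\tag{14}$$
and each sample occurs in boundedly many of these vectors.

From now on, $u$ is the stopped input. Put $\tilde u=\chi^{-2}u$ and $\tilde v=\chi^{-2}v$, and define
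$$\Delta=\sum_{t,j}\tilde u_j(t)\Delta^{t,j},\qquad\mathsf X=\sum_{t,j}\tilde v_j(t)\Delta^{\circ,t,j}.$$
On $[0,N]$ we have $\mathbf H\Delta=\dot Gu$ and $\mathbf H\mathsf X=\dot Hv$. Stability gives $|\tilde u(t)|\lesssim r'_t$. It also bounds $\tilde v(t)$ and the Euclidean norm of its gradient in the noise.

*Step 4: Fisher information.* Condition on the seed, the labels and the noise at negative times. These variables have the same law for all $s$. Let $p=\prod_ip_i$ be the density of the samples on $[0,N]$. The disturbance on that interval has density
$$q_s(d)=\int p(v,d-H_sv)\,dv,$$
where $H_sv$ includes the fixed contribution from negative times.

The map $y\mapsto y-G_su(y)$ subtracts from each output a function of earlier outputs. It therefore preserves volume, and the output density is $q_s(y-G_su(y))$. The score is
$$\partial_s\log q_s-(\dot Gu)\cdot\nabla\log q_s.$$
Let $\mathcal I_0(s)$ and $\mathcal I_1(s)$ be the conditional second moments of these two terms.

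For the second term, put $g(y)=\dot Gu(y)$. Since $\dot G$ is strictly causal, the same volume argument gives
$$\int q_s(y-G_su(y)-hg(y))\,dy=1\qquad\text{for every real }h.$$
The input is bounded, and $q_s$ is $C^2$ with compact support. We may therefore differentiate twice in $h$ to obtain $\int\partial_g^2q_s\,dy=0$. Since $\partial_g^2q_s\ge0$ wherever $q_s=0$,
$$\mathcal I_1\le\int_{q_s>0}\Big[\frac{(\partial_gq_s)^2}{q_s}-\partial_g^2q_s\Big]dy.$$

For fixed $y$, the vector $\Delta$ is fixed and $g=\mathbf H\Delta$. Translating $v$ gives
$$q_s(d+hg)=\int p(e+h\Delta)\,dv,\qquad e=(v,d-H_sv).$$
By Cauchy–Schwarz, the bracket above is at most
$$\int\Big[\frac{(\partial_\Delta p)^2}{p}-\partial_\Delta^2p\Big]dv=\int p\sum_i\Delta_i^2\Phi_i''\,dv.$$

Now average over the conditioning variables, and use (11), (13) and (14). Each $Z_t$ depends only on the noise and the seed, so it is independent of all the $\Omega_i$. Hence
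$$\varepsilon^2\mathbb E\mathcal I_1(s)\lesssim\sum_t\mathbb EZ_t\lesssim\sqrt{c_0}.\tag{15}$$

The first score term vanishes if $\vartheta$ is constant. Otherwise, integration by parts and $\dot Hv=\mathbf H\mathsf X$ show that it is the conditional expectation of $-\operatorname{div}(p\mathsf X)/p$ given $d$. Two further integrations by parts give
$$\mathcal I_0\le\int\frac{(\operatorname{div}(p\mathsf X))^2}{p}
=\int p\Big[\sum_i\mathsf X_i^2\Phi_i''+\sum_{i,k}\partial_k\mathsf X_i\,\partial_i\mathsf X_k\Big].$$
There are no boundary terms, because each $p_i$ vanishes to fourth order. By Cauchy–Schwarz and (14), the last sum is at most
$$\sum_{i,k}\frac{\hat\sigma_k^2}{\hat\sigma_i^2}(\partial_k\mathsf X_i)^2\le\sum_i\frac{|\nabla\mathsf X_i|^2}{\hat\sigma_i^2}\lesssim\sum_t(\hat\beta_t^\circ)^{-2}.$$
The first sum has the same bound, with the independent factors $\Omega_i$ inserted.

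Use (9) for $t\ge L$. For the boundedly many earlier times, use $\mathbb P(\hat\sigma_*\le x)\lesssim x$. This gives
$$\varepsilon^2\mathbb E[\mathcal I_0(s);\hat\sigma_*\ge\varepsilon]\lesssim N\varepsilon^2+\varepsilon\lesssim\sqrt{c_0}.\tag{16}$$

*Step 5: Total variation.* Let $\mathsf p_s$ be the conditional output density, and let $\mathcal I\le2\mathcal I_0+2\mathcal I_1$ be its Fisher information. Cauchy–Schwarz gives
$$\mathrm{TV}(\mathsf p_0,\mathsf p_\varepsilon)^2\le\int(\sqrt{\mathsf p_\varepsilon}-\sqrt{\mathsf p_0})^2\le\frac\varepsilon4\int_0^\varepsilon\mathcal I(s)\,ds.$$
By Lemma 2(c), the bounds (15) and (16) hold for almost every $s$. The event $\hat\sigma_*<\varepsilon$ depends only on the labels and has probability $O(\sqrt{c_0})$.

After averaging over the conditioning variables, the two stopped experiments are therefore at distance $O(c_0^{1/4})$. By Step 2, each is within $O(\sqrt{c_0})$ of its original experiment. A sufficiently small $c_0$ makes the total at most $1/2$.

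For an open-loop design, the original $r_t$ depends only on the seed. The same proof applies with the last statement of Lemma 6, which does not use (8). ∎
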